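# Score based Bayesian information criteria with optimally small bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior expected score is biased when it is evaluated on the data which produced the posterior. Underhill and Smith (2016) estimate this bias to first order, for regular models and for smooth scoring rules which meet certain covariance conditions. Later criteria relax these conditions, but their guarantees remain polynomial in the sample size $n$. We construct a correction whose residual bias is at most $2^{-n+o(n)}$ for any model, prior and scoring rule, provided that the data have a density and the posterior expected score satisfies a growth condition. No estimator can improve on the base $1/2$, even for a conjugate normal model under absolute loss. In regular analytic problems the new correction is within $O(n^{-3/2})$, in root mean square, of the posterior covariance correction of Iba and Yano, so that it carries no first order cost in variance. We illustrate the gain with a decision problem in which both that correction and leave one out cross-validation leave a bias of order $n^{-1/2}$.

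**Keywords:** Scoring rules, Bayesian model selection, Information criteria, Bias correction, Bayesian bootstrap

## 1 Introduction

An analyst choosing between models will often know how her client intends to use the forecasts. A risk manager may need one tail quantile, while a trader may need only to decide whether a contract is worth accepting. Each such use defines a scoring rule, and it is natural to prefer the model whose posterior is expected to score best on a future observation.

This expected score must be estimated from the data already used in updating, and an information criterion supplies the necessary correction. Standard corrections come from expansions around a single best parameter value. However, utilities which arise from real decisions have kinks and jumps, and a misspecified model may have several equally good parameter values. Two questions follow. How much of the bias can be removed without regularity assumptions? How much must remain even when the problem is regular?

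This paper shows that, on the exponential scale, the answers coincide. The residual bias can be reduced to $2^{-n+o(n)}$, and in general no further.

Section 2 sets out the problem and reviews existing corrections. Section 3 defines the new criterion and states the results, which are proved in the appendix. Section 4 gives two examples, and Section 5 discusses limitations.

## 2 Utility based model assessment

Let $y=(y_1,\dots,y_n)$ and $z$ be independent observations from an unknown distribution $P$. We have a model $f_\theta$, a prior $\pi$ and a scoring rule $S$, with higher scores preferred. For a finite list $v$ of points, write

$$h(v;z)=E_{\theta\mid v}[S(f_\theta,z)],$$

with $h=0$ if the posterior is undefined. The observed score, the expected future score and the bias are

$$T_n=\frac1n\sum_{i=1}^n h(y;y_i),\qquad G_n=E[h(y;z)],\qquad b_S=E[T_n]-G_n. \tag{1}$$

The *residual bias* of an estimator $\hat b$ is $E[\hat b]-b_S$.

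Ando (2007) estimates $b_S$ for the logarithmic score. The main theorem of Underhill and Smith (2016) extends his argument to other scores, and leads to the Bayesian posterior score information criterion (BPSIC). It approximates $nb_S$ asymptotically, with no error bound. It requires a unique mode, a non-singular information matrix and a twice differentiable score. It also requires the average gradient of the score to have negligible covariance with the posterior mode and mean.

Iba and Yano (2022), building on Watanabe (2010), avoid derivatives by using the posterior covariance

$$\hat b_{\rm cov}=\frac1n\sum_{i=1}^n \operatorname{cov}_{\theta\mid y}\big(S(f_\theta,y_i),\log f_\theta(y_i)\big). \tag{2}$$

This is the closest earlier work for general scores. Their theorem assumes that $G_n-G_{n-1}$ and a third posterior cumulant, typically of order $n^{-3/2}$, are negligible. For the logarithmic score, Kariya (2026) finds the expected gap between this criterion and leave one out cross-validation in two singular models. It has order $n^{-2}$ in one and $n^{-3/2}/\log n$ in the other.

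Leave one out cross-validation is itself unbiased for $G_{n-1}$ rather than $G_n$. In smooth frequentist problems, Yanagihara and Fujisawa (2012) remove the difference to any fixed polynomial order by combining several training sizes. We are not aware of a published guarantee for (1) which is better than polynomial.

Our approach draws on several established ideas. The expectation of a statistic is a polynomial of degree at most $n$ in $P$ (Halmos (1946)), whereas $G_n$ generally has degree $n+1$. Bias correction is therefore a problem of polynomial approximation, a view developed for binomial data by Jiao and Han (2020). We solve it by averaging the highest order component in the decomposition of Hoeffding (1948) over a smoothed Bayesian bootstrap (Rubin (1981)). This choice was suggested by the link between Pólya urns and orthogonal polynomials described by Griffiths and Spanò (2013). The idea of manufacturing a larger sample from a smaller one is studied, with a different objective, by Axelrod et al. (2020).

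## 3 Score based information criteria

### 3.1 The correction

Put $N=n+1$. If $N$ observations $v$ were available, then

$$H(v)=\frac1N\sum_{i=1}^N h(v_{-i};v_i)$$

would be unbiased for $G_n$. We evaluate a slight modification of $H$ on partly synthetic samples.

Before seeing the data, partition the sample space into measurable cells $A_1,\dots,A_K$, and choose a probability distribution $\lambda_a$ concentrated on each $A_a$. To *jitter* a point of $A_a$ is to replace it by a draw from $\lambda_a$. Let $\Lambda_i$ be the operator which averages a function over the jittering of its $i$th argument, and set

$$\varphi=H+\frac1{n+K}\sum_{i=1}^N\Lambda_iH .$$

For $k=1,\dots,N$, generate $Z_k$ as follows.

1. Start an urn with one ball for each label $1,\dots,N+K$. Draw labels $d_1,\dots,d_k$, returning each ball together with a copy. If $\{d_1,\dots,d_k\}=\{1,\dots,k\}$, set $Z_k=0$ and stop.
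2. Otherwise, the labels $k+1,\dots,N$ and those $d_i$ which do not exceed $N$ form a set of at most $n$ labels. Attach to them observations sampled without replacement from $y$.
3. For $i>k$, let $v_i$ be the observation attached to $i$. For $i\le k$, independently, let $v_i$ be a jittered copy of the observation attached to $d_i$, or a draw from $\lambda_a$ if $d_i=N+a$. Set $Z_k=\varphi(v)$.

Our estimators of $G_n$ and $b_S$ are

$$\hat G=\sum_{k=1}^N(-1)^{k-1}\binom Nk E[Z_k\mid y],\qquad \hat b_S=T_n-\hat G. \tag{3}$$

Their accuracy depends on the total variation distance between $P$ and its histogram,

$$\tau=\sup_D\Big|P(D)-\sum_{a}P(A_a)\lambda_a(D)\Big| .$$

**Theorem 1** *Suppose that a function $W\ge0$ and a finite number $M$, both possibly depending on $n$, satisfy*

- $|h(v;z)|\le\max\{W(v_1),\dots,W(v_n),W(z)\}$ *for all $z$ and all lists $v$ of length $n$,*
- $E[W(z)^2]\le M^2$, *and* $\int W\,d\lambda_a\le M$ *for every $a$.*

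*Then, for every $n\ge1$,*

$$\big|E[\hat b_S]-b_S\big|\le 5M(n+1)\binom{n+K}{K-1}\Big(\frac12+2\sqrt\tau\Big)^n. \tag{4}$$

*In particular, if $K=o(n)$, $\tau\to0$ and $M\le e^{o(n)}$, the residual bias is at most $2^{-n+o(n)}$.*

The corresponding criterion is

$$\mathrm{BPSIC}^*=2nT_n-2n\hat b_S .$$

We make three observations.

1. One sequence of partitions serves for every density on $\mathbb R^q$. Tile $[-L,L]^q$ with $K-1$ equal cubes, where $L\to\infty$ and the side length tends to zero slowly enough that $K=o(n)$. Take $\lambda_a$ uniform on each cube, and let the remaining cell use a uniform distribution on an adjacent unit cube. Then $\tau\to0$, because the histogram map is a contraction on $L^1$ and converges on continuous functions of compact support. On a fixed finite sample space, singleton cells give $\tau=0$.

2. The growth condition holds for every bounded score, and (4) is then uniform over models and priors. It also holds if one can take $W(z)=Cn^C(1+|z|)^s$ with $E|z|^{2s}<\infty$, in which case $M$ is polynomial in $n$ for the partitions above. Given a fourth moment, this covers the conjugate normal model under all four scores considered by Underhill and Smith: logarithmic, quadratic, absolute and quantile.

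3. No differentiability, identifiability, posterior concentration or covariance condition is needed, and the parameter may be infinite dimensional. The proof uses only the bound on $h$. It therefore also applies to the posterior predictive score $h(v;z)=S(E_{\theta\mid v}[f_\theta],z)$, which the BPSIC does not address.

### 3.2 Optimality

The exponential rate cannot be improved even in the simplest regular model. Let $P_{t,\xi}$ denote the mixture

$$t\,\mathrm{Laplace}(0,1)+\tfrac12(1-t)\{\mathcal N(-\xi,2)+\mathcal N(\xi,2)\},\qquad 0\le t\le1,$$

where each normal component has variance 2.

**Theorem 2** *Take the model $\mathcal N(\theta,1)$, the prior $\mathcal N(0,1)$ and the score $S(f_\theta,z)=-|\theta-z|$. For every $0<\rho<1/2$ there is a $\xi$ with the following property. For any sequence of estimators $\tilde b_n$ which are integrable under every $P_{t,\xi}$,*

- *for all large $n$, the residual bias exceeds $\rho^n$ in absolute value for some $t$;*
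- *for some fixed $t$, it exceeds $\rho^n$ in absolute value for infinitely many $n$.*

Theorem 1 applies to each $P_{t,\xi}$, with $W(z)=1+2|z|$. Thus $1/2$ is exactly the best base which can be guaranteed in this problem.

### 3.3 Variability

The large alternating weights in (3) might be expected to inflate the variance. In regular analytic problems they do not. Write $\ell_\theta(z)=\log f_\theta(z)-\log f_{\theta_0}(z)$.

**Theorem 3** *In the setting of Theorem 1, let $K=o(n)$ and $\tau\to0$. Suppose that $P$, the model, the prior density and the score are fixed, and that*

- *the parameter set $\Theta\subset\mathbb R^p$ is compact, and $\ell_\theta(z)$ and $S(f_\theta,z)$ are Lipschitz in $\theta$, uniformly in $z$;*
- *$\Phi_0(\theta)=E[\ell_\theta(z)]$ has $\theta_0$ as its unique maximiser, this point is interior, and the Hessian there is non-singular;*
- *$\ell_\theta(z)$ and $\log\pi(\theta)$ extend holomorphically to an open complex ball $U$ about $\theta_0$, on which they are bounded uniformly in $z$.*

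*Then*

$$\big\{E[(\hat b_S-\hat b_{\rm cov})^2]\big\}^{1/2}=O(n^{-3/2}).$$

With a truncated normal prior, the first and third conditions hold, for example, for Student $t$ location models under absolute or quantile loss. They also hold for logistic regression with bounded covariates under the logarithmic or quadratic score.

## 4 Examples

### 4.1 Comparison with cross-validation and the covariance correction

Let the observations be fair signs $\pm1$. The model has $\theta\in\{-1,1\}$ and $f_\theta(\theta)=0.9$, with prior odds of two to one on $\theta=1$. A contract pays $2$ if $z=1$ and $-1$ otherwise. It is accepted under $f_1$ and declined under $f_{-1}$, so $S(f_\theta,z)=\mathbb 1(\theta=1)(1+3z)/2$.

With $k=\sum_i y_i$, the posterior probability of $\theta=1$ is $w_k=2\cdot9^k/(1+2\cdot9^k)$. Pairing $k$ with $-k$ gives

$$G_n=\tfrac12E[w_k]=\tfrac14+\tfrac34E[g(k)],\qquad g(k)=(5+2\cdot9^k+2\cdot9^{-k})^{-1}.$$

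Put $c_n=\sqrt{2/(\pi n)}$. The probability of any value of $k$ is uniformly $O(c_n)$, and is asymptotic to $c_n$ for each fixed value with the parity of $n$. The sum of $g$ exceeds $1/9$ over the even integers and is below $0.09$ over the odd integers. By dominated convergence, the bias $G_{n-1}-G_n$ of leave one out cross-validation has exact order $n^{-1/2}$.

Direct calculation also gives

$$b_S=\frac3{2n}E[kw_k]\sim0.75\,c_n,\qquad \hat b_{\rm cov}=\tfrac12(3+k/n)\,w_k(1-w_k)\log9 .$$

For large even $n$, the values $k=0$ and $k=-2$ alone contribute more than $0.8\,c_n$ to $E[\hat b_{\rm cov}]$. The covariance correction therefore also leaves a bias of order $n^{-1/2}$ along even $n$. The BPSIC is undefined here. By Theorem 1, the residual bias of (3) is at most $10(n+1)(n+2)2^{-n}$.

### 4.2 The need for a condition on the true distribution

No bound which tends to zero can be uniform over all sample spaces, models and distributions. To see this we use the construction of Joffe (1974).

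Let $q>n$ be prime, and give $\theta$ the uniform prior on polynomials of degree less than $n$ over $\mathbb F_q$. Let $f_\theta$ be uniform on the graph of $\theta$, and score one if $z$ lies on that graph and zero otherwise. Take $P$ uniform on the graph of a function $\psi:\mathbb F_q\to\mathbb F_q$.

The marginal law of $n$ observations is the same whether $\psi$ is drawn from the prior or uniformly from all functions. In the first case $G_n\ge1-n^2/q$, since $n$ distinct points determine $\psi$. In the second case $G_n$ averages at most $(n+1)/q$. Every estimator therefore has an absolute residual bias of at least $\tfrac12\{1-(n^2+n+1)/q\}$ for some $\psi$.

## 5 Discussion

Theorems 1 and 2 identify the best exponential rate at which the bias of a posterior expected score can be corrected. They do so with a new estimator, and do not extend the validity of the original BPSIC formula.

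Two limitations remain. First, (3) averages over many refitted posteriors. Simulating these averages leaves the residual bias unchanged, but may add a large Monte Carlo variance which Theorem 3 does not cover. That theorem suggests using (2) in regular problems, as an inexpensive approximation to the optimally corrected criterion.

Second, outside the setting of Theorem 3 we make no claim that the variance is small, and a smaller bias need not lead to better selection from a single data set. It would be useful to know the best trade-off between bias and variance in singular models, and whether similar results hold for dependent data.

## Appendix: Proofs of the theorems

### A.1 Notation

Write $x_a=P(A_a)$. For a probability vector $X$, let $Q_X=\sum_aX_a\lambda_a$. Let $\mu$ be the uniform distribution on probability vectors, and put $B=\binom{n+K}{K-1}$.

For a list $y$ of length $N$ with cell counts $\alpha$, the Dirichlet$(1+\alpha)$ distribution has density $B\binom N\alpha X^\alpha$ with respect to $\mu$. Here $\binom N\alpha$ is the multinomial coefficient and $X^\alpha=\prod_aX_a^{\alpha_a}$. For a function $\psi$ of $N$ points, define

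$$\Pi_X\psi(y)=\int\psi\;d\bigotimes_{i=1}^N(\delta_{y_i}-Q_X),\qquad \mathcal T\psi(y)=B\int\binom N\alpha X^\alpha\,\Pi_X\psi(y)\,\mu(dX). \tag{5}$$

Let $\mathcal A=1+(n+K)^{-1}\sum_i\Lambda_i$, so that $\varphi=\mathcal AH$. For a symmetric function $g$ of $n$ points, put $\mathcal Ug(y)=N^{-1}\sum_ig(y_{-i})$.

**Lemma 4** $\ \mathcal U\hat G=H-\mathcal T\mathcal AH$.

*Proof.* Expanding the product in (5) gives

$$\mathcal T\varphi(y)=\sum_{I\subset\{1,\dots,N\}}(-1)^{|I|}E[\varphi(y^I)].$$

In $y^I$, the points indexed by $I$ are replaced by conditionally independent draws from $Q_X$, with $X\sim\text{Dirichlet}(1+\alpha)$. Their cells form a Pólya sequence with initial composition $1+\alpha$. They can therefore be generated by the urn of Section 3.1, where label $j\le N$ stands for the cell of $y_j$ and label $N+a$ for $A_a$. Split each expectation according to whether the set of labels drawn equals $I$.

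If $|I|=k$, this event has probability

$$\frac{k!}{(N+K)\cdots(N+K+k-1)}=E[Y^k],\qquad Y\sim\mathrm{Beta}(1,n+K).$$

Since $\varphi$ is symmetric, its conditional expectation on the event is $\prod_{i\in I}\Lambda_i\varphi(y)$. These parts therefore sum to $E\big[\prod_i(1-Y\Lambda_i)\big]\mathcal AH$.

The $\Lambda_i$ are commuting idempotents, so $H$ is a finite sum of their joint eigenfunctions. When exactly $m$ of the eigenvalues equal one, the operator just obtained acts as

$$E[(1-Y)^m]\Big(1+\frac m{n+K}\Big)=1 .$$

These parts thus sum to $H$.

The remaining parts sum to $\mathcal T\varphi-H$. This function is symmetric, so we may average it over permutations of $y$. Each $I$ of size $k\ge1$ then contributes $(-1)^k$ times the mean of $Z_k$, with step 2 sampling from all $N$ points. At most $n$ points are sampled, so this mean is $\mathcal U$ applied to $E[Z_k\mid\cdot\,]$. The total is $-\mathcal U\hat G$. ■

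### A.2 Proof of Theorem 1

The assumptions give $|\varphi(v)|\le M+2\sum_iW(v_i)$. Hence $T_n$ and $\hat G$ are square integrable. Since $E[H]=G_n$, Lemma 4 gives

$$E[\hat b_S]-b_S=G_n-E[\hat G]=\int\mathcal T\varphi\,dP^N. \tag{6}$$

**Factorising the Dirichlet weight.** Fix $X$ with positive entries. Let $\omega_1,\dots,\omega_K$ be independent and uniform on the complex unit circle, and define

$$\sigma=\sum_a\sqrt{x_aX_a}\,\omega_a,\qquad \zeta(z)=\sqrt{X_a/x_a}\;\bar\omega_a\quad(z\in A_a),$$

with $\zeta=0$ on cells for which $x_a=0$. Then

$$|\sigma|\le1,\qquad\int\zeta\,dP=\bar\sigma,\qquad\int|\zeta|^2dP=\int|\zeta|^2dQ_x\le1.$$

By the multinomial theorem, $\binom N\alpha X^\alpha=E_\omega[\sigma^N\prod_i\zeta(y_i)]$ for $P^N$-almost every $y$. Integrating over each $y_i$ in turn, we obtain

$$\int\binom N\alpha X^\alpha\,\Pi_X\varphi\,dP^N=E_\omega\Big[\sigma^N\int\varphi\,d\nu^N\Big],\qquad \nu=\zeta P-\bar\sigma Q_X. \tag{7}$$

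**Bounding one factor.** Let $\|\nu\|$ be the total mass of $|\nu|$, and write

$$\nu=\sum_a\sqrt{X_a}\,\big(\sqrt{x_a}\,\bar\omega_a-\bar\sigma\sqrt{X_a}\big)\lambda_a+\zeta\,(P-Q_x).$$

By the Cauchy–Schwarz inequality, the first term has norm at most

$$\Big(\sum_a\big|\sqrt{x_a}\,\bar\omega_a-\bar\sigma\sqrt{X_a}\big|^2\Big)^{1/2}=\sqrt{1-|\sigma|^2}.$$

The second has norm at most $\{2\tau\int|\zeta|^2d(P+Q_x)\}^{1/2}\le2\sqrt\tau$. As $|\sigma|\sqrt{1-|\sigma|^2}\le1/2$, it follows that

$$|\sigma|\,\|\nu\|\le\tfrac12+2\sqrt\tau .$$

**Bounding the residual bias.** The definition of $\nu$ and the Cauchy–Schwarz inequality also give $\|\nu\|\le2$ and $\int W\,d|\nu|\le2M$. Therefore

$$|\sigma|^N\int|\varphi|\,d|\nu|^N\le(4N+2)M\,(|\sigma|\,\|\nu\|)^n\le5NM\big(\tfrac12+2\sqrt\tau\big)^n .$$

Combining this with (5), (6) and (7) proves (4). The final assertion follows because $\log B=o(n)$ when $K=o(n)$. ■

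### A.3 Proof of Theorem 2

We use a theorem of Pólya (see Aigner and Ziegler (2018)). If $u$ is a monic polynomial of degree $N$, then $\{t\in\mathbb R:|u(t)|\le2\}$ has Lebesgue measure at most $4$. By rescaling, $\{t:|u(t)|\le\varepsilon\}$ has measure at most $4\varepsilon^{1/N}$.

The characteristic function of $P_{t,\xi}$ is

$$\chi_t(s)=e^{-s^2}\cos\xi s+t\,d(s),\qquad d(s)=\frac1{1+s^2}-e^{-s^2}\cos\xi s.$$

We have $d\ge0$ everywhere and $d(s)=O(s^2)$ at zero. The posterior is $\mathcal N(\sum_i y_i/N,1/N)$. From the identity $|w|=\frac2\pi\int_0^\infty(1-\cos ws)s^{-2}ds$, we obtain

$$G_n=\frac2{\pi N}\int_0^\infty\Big\{e^{-Ns^2/2}\chi_t(s)^n\chi_t(Ns)-1\Big\}\frac{ds}{s^2}.$$

This is a polynomial of degree $N$ in $t$, with leading coefficient

$$a_n=\frac2{\pi N}\int_0^\infty e^{-Ns^2/2}d(s)^nd(Ns)\frac{ds}{s^2}.$$

Choose $\rho'\in(\rho,1/2)$. At $s=\pi/\xi$, the quantity $e^{-s^2/2}d(s)$ tends to $2$ as $\xi\to\infty$. We can therefore fix $\xi$ and a non-degenerate compact interval in $(0,\infty)$ on which it is at least $4\rho'$. On that interval $d(Ns)\ge cN^{-2}$ for large $n$, with $c>0$. Since the integrand is non-negative, $a_n\ge c'N^{-3}(4\rho')^n$ for some $c'>0$.

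Now $E[\tilde b_n-T_n]$ is a polynomial of degree at most $n$ in $t$. The residual bias $E[\tilde b_n-T_n]+G_n$ thus has degree $N$ and leading coefficient $a_n$. The set on which its absolute value is at most $\rho^n$ has measure at most $4(\rho^n/a_n)^{1/N}$, and the upper limit of this bound is at most $\rho/\rho'<1$.

The complements of these sets in $[0,1]$ therefore have measure bounded away from zero for large $n$, which proves the first assertion. The set of points lying in infinitely many of the complements then has positive measure, which proves the second. ■

### A.4 Proof of Theorem 3

We show that $\hat G$ is exponentially close to a combination of cross-validation scores, and then expand that combination. The first lemma bounds $\mathcal T\psi$ in terms of the size of $\psi$ on samples resembling those from $P$.

**Lemma 5** *For a bounded symmetric function $\psi$ of $N$ points, put*

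$$\Xi_k=\sup_X\ \Big(\sum_a\sqrt{x_aX_a}\Big)^{2(N-k)}\sup_{v_1,\dots,v_k}\int\psi(v_1,\dots,v_k,\cdot\,)^2\,dQ_X^{N-k}.$$

*Then*

$$\int(\mathcal T\psi)^2dP^N\le B^2\sum_{k=0}^N\binom Nk^3(4\tau)^k\,\Xi_k.$$

*Proof.* We have $P\le Q_x+(P-Q_x)^+$, and the last measure has mass $\tau$. By symmetry it suffices to show, for fixed $y_1,\dots,y_k$, that

$$\int(\mathcal T\psi)^2dQ_x^{N-k}\le B^2\binom Nk^24^k\,\Xi_k.$$

Let $\beta$ be the cell counts of the other $N-k$ points. Then

$$\binom N\alpha X^\alpha\le\binom Nk\binom k{\alpha-\beta}X^{\alpha-\beta}\binom{N-k}\beta X^\beta\le\binom Nk\binom{N-k}\beta X^\beta.$$

Apply Jensen's inequality to the integral over $\mu$ in (5), and use $dQ_x^{N-k}/dQ_X^{N-k}=x^\beta/X^\beta$. This gives

$$\int(\mathcal T\psi)^2dQ_x^{N-k}\le B^2\binom Nk^2\iint\binom{N-k}\beta^2x^\beta X^\beta\,(\Pi_X\psi)^2\,dQ_X^{N-k}\,\mu(dX).$$

By the multinomial theorem, $\binom{N-k}\beta^2x^\beta X^\beta\le(\sum_a\sqrt{x_aX_a})^{2(N-k)}$. In the last $N-k$ arguments, $\Pi_X$ acts as an orthogonal projection on $L^2(Q_X^{N-k})$. In the first $k$, it integrates against a signed measure of norm at most $2^k$. Minkowski's inequality completes the proof. ■

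From now on take $\theta_0=0$. Shrink $U$ so that its real points lie in $\Theta$ and, by Cauchy's estimates, $\ell_\theta(z)$ is uniformly Lipschitz on it. Write $\|\cdot\|_U$ for the supremum norm on $U$. Positive constants $c$ and $C$ may change from line to line, and $n$ is taken large. The next lemma is a uniform version of the classical saddle point approximation.

**Lemma 6** *There are a real cube $V=[-\eta,\eta]^p\subset U$ and a $\delta>0$ with the following property. Let $\Phi$ and $\Psi$ be holomorphic on $U$, with $\Phi$ real at real points, $\|\Phi-\Phi_0\|_U\le\delta$ and $s=\|\Psi\|_U\le\delta$. Then there is a real $\theta^*$, depending only on $\Phi$, such that $|\theta^*|\le\eta/2$,*

$$c|\theta-\theta^*|^2\le\Phi(\theta^*)-\Phi(\theta)\le C|\theta-\theta^*|^2\qquad(\theta\in V), \tag{8}$$

*and*

$$\int_V|\theta-\theta^*|\,\big|e^{n(\Phi+\Psi)}\big|\,d\theta\le Cn^{-1/2}e^{Cns^2}\Big|\int_Ve^{n(\Phi+\Psi)}d\theta\Big|. \tag{9}$$

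*Proof.* Let $J=-\nabla^2\Phi_0(0)$ have least eigenvalue $4\gamma$. Choose $\eta$ so that the closed polydisc $U'$ of radius $2\eta$ lies in $U$, with $\|\nabla^2\Phi_0+J\|\le\gamma$ on $U'$. We take $\delta$ small relative to these quantities.

For $F=\Phi$ or $F=\Phi+\Psi$, Cauchy's estimates give bounded third derivatives and $\|\nabla^2F+J\|\le2\gamma$ on $U'$, together with $|\nabla F(0)|\le C\delta$. The map $\theta\mapsto\theta+J^{-1}\nabla F(\theta)$ is therefore $\frac12$-Lipschitz on $U'$, and has a fixed point $\theta_F$ with $|\theta_F|\le C\delta$. The point $\theta^*=\theta_\Phi$ is real, and Taylor's theorem gives (8).

Now let $F=\Phi+\Psi$. Since $|\nabla F(\theta^*)|\le Cs$, the contraction property gives $|\theta_F-\theta^*|\le Cs$, and hence $|F(\theta_F)-F(\theta^*)|\le Cs^2$. On $V$,

$$\operatorname{Re}\{F(\theta)-F(\theta^*)\}\le Cs|\theta-\theta^*|-\gamma|\theta-\theta^*|^2\le Cs^2-\tfrac\gamma2|\theta-\theta^*|^2.$$

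The left side of (9) is thus at most $Cn^{-(p+1)/2}e^{Cns^2}|e^{nF(\theta^*)}|$.

For the right side, use Cauchy's theorem to move $V$ to $\theta_F+V$, one coordinate at a time. The connecting pieces lie within $C\delta$ of the boundary of $V$, and $\Phi_0\le-\gamma\eta^2$ on that boundary. They contribute at most $Ce^{-n\gamma\eta^2/2}|e^{nF(\theta^*)}|$.

For $u\in V$ we have $\operatorname{Re}\{F(\theta_F+u)-F(\theta_F)\}\le-\gamma|u|^2$. Rescaling by $\sqrt n$ and using the bound on third derivatives gives, uniformly in $F$,

$$n^{p/2}\Big|\int_Ve^{n\{F(\theta_F+u)-F(\theta_F)\}}du\Big|=(2\pi)^{p/2}|\det\nabla^2F(\theta_F)|^{-1/2}+o(1)\ge c.$$

Consequently

$$\Big|\int_Ve^{nF}d\theta\Big|\ge|e^{nF(\theta^*)}|\big(cn^{-p/2}e^{-Cns^2}-Ce^{-n\gamma\eta^2/2}\big).$$

The second term is negligible once $C\delta^2\le\gamma\eta^2/4$, and (9) follows. ■

We now turn to the theorem.

**Good samples.** Reduce $\delta$ so that $\Phi_0\le-6\delta$ on $\Theta\setminus V$. Call a list of length $n$ or $N$ *good* if

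$$\sup_{\theta\in\Theta\cup U}\Big|\frac1n\sum_i\ell_\theta(y_i)-\Phi_0(\theta)\Big|\le\delta/4 .$$

The functions $\ell_\theta$ are uniformly bounded and Lipschitz. Hoeffding's inequality on a finite net therefore provides $\varepsilon_0\in(0,1/2)$ and $c_0>0$ such that

$$\Pr(\text{the list is not good})\le Ce^{-c_0n}. \tag{10}$$

This holds whenever at most $\varepsilon_0N$ points are fixed and the others are independent draws from a distribution within total variation distance $\varepsilon_0$ of $P$.

Put $r=\lfloor\varepsilon n\rfloor$, where $0<\varepsilon\le\varepsilon_0$ is a sufficiently small constant. The constants $C$ and $c_0$ do not depend on $\varepsilon$.

**Bounding differences.** An *$m$th difference* is a sum $\sum_I(-1)^{|I|}h(v_{-I};z)$ over the subsets $I$ of $m$ marked points of $v$. Since $|h(v;z)-S(f_{\theta_0},z)|\le C$, it is bounded by $C2^m$ whenever $m\ge1$.

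Take a good list, possibly with one point altered. Give its points likelihood weights $t_i\in[0,1]$, of which at most $r+1$ differ from one. Then $n^{-1}\sum_it_i\ell_\theta(y_i)$ is within $\delta$ of $\Phi_0$ on $\Theta$. Comparing $\Theta\setminus V$ with a fixed ball on which $\Phi_0\ge-\delta$ shows that the weighted posterior gives $\Theta\setminus V$ mass at most $Ce^{-3\delta n}$. We may assume that $c_0\le3\delta$.

Restrict this posterior to $V$, and apply Lemma 6 with

$$\Phi=\frac1n\Big\{\sum_it_i\ell_\theta(y_i)+\log\pi(\theta)\Big\}.$$

For $1\le m\le r$, add complex numbers of modulus at most $\sqrt{n/m}$ to $m$ of the weights, with repetitions allowed. The resulting perturbation $\Psi$ has $s\le C\sqrt{m/n}\le\delta$. By (9) and the Lipschitz condition on $S$, the restricted expected score is holomorphic in these numbers, and is within $Cn^{-1/2}e^{Cm}$ of $S(f_{\theta^*},z)$. Cauchy's estimate bounds each of its $m$th order derivatives in the weights by

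$$n^{-1/2}(Cm/n)^{m/2}. \tag{11}$$

An $m$th difference of the restricted score is the integral of such a derivative over $[0,1]^m$. Hence any $m$th difference of $h$ whose terms each omit at most $r+1$ points of the list is bounded by

$$n^{-1/2}(Cm/n)^{m/2}+C2^me^{-c_0n}. \tag{12}$$

**Comparison with cross-validation.** Let $\mathrm{CV}_k$ be the average of $h$ over all choices of one test point and $n-k$ other training points from the $n$ observations. Define

$$D_m=\sum_{j=0}^m(-1)^j\binom mj\mathrm{CV}_{j+1},\qquad \tilde G=\sum_{m=0}^{r-1}D_m=\sum_{k=1}^r(-1)^{k-1}\binom rk\mathrm{CV}_k .$$

Then $D_m$ is an average of $m$th differences, and $R=H-\mathcal U\tilde G$ is an average of $r$th differences. Thus $|R|$ and $|\mathcal AR|$ are at most $C2^r$ everywhere. By (12), for small $\varepsilon$, they are at most $C2^{-r}$ on good lists. In particular, (10) gives $\int R^2dP^N\le C4^{-r}$.

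The function $\mathcal A\,\mathcal U\tilde G$ is a sum of functions which each omit an argument, so it is annihilated by $\Pi_X$. Lemma 4 therefore gives

$$\mathcal U(\hat G-\tilde G)=R-\mathcal T\mathcal AR. \tag{13}$$

Apply Lemma 5 to $\psi=\mathcal AR$. Take $n$ so large that $\tau\le\varepsilon_0/2$, and let $e(X)$ be the total variation distance between $X$ and $x$. We bound the expression inside the supremum defining $\Xi_k$ in three cases.

- If $k\le\varepsilon_0N$ and $e(X)\le\varepsilon_0/2$, then (10) applies to $Q_X$. The expression is at most $C4^{-r}+C4^re^{-c_0n}$.
- If $k\le\varepsilon_0N$ and $e(X)>\varepsilon_0/2$, use the standard inequality $(\sum_a\sqrt{x_aX_a})^2\le1-e(X)^2$. The expression is at most $C4^re^{-\varepsilon_0^2N/8}$.
- If $k>\varepsilon_0N$, then $k\ge r$. The expression is at most $C4^r\le C4^{-r}16^k$.

For small $\varepsilon$ we thus have $\Xi_k\le C4^{-r}16^k$ for every $k$, and so

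$$\int(\mathcal T\mathcal AR)^2dP^N\le CB^24^{-r}\sum_k\binom Nk^3(64\tau)^k\le CB^24^{-r}(1+4\tau^{1/3})^{3N}=4^{-r}e^{o(n)}.$$

For symmetric square integrable $g$ and $i\ne j$, the cross moment $E[g(y_{-i})g(y_{-j})]$ is non-negative, as is seen by conditioning on the shared points. Hence $E[g^2]\le N\,E[(\mathcal Ug)^2]$. Together with (13), this shows that

$$E[(\hat G-\tilde G)^2]\le e^{-cn}. \tag{14}$$

**Comparison with the covariance correction.** We finish with the expansion in weights used by Iba and Yano (2022). Consider a good sample of size $n$. By (12), $\sum_{m=2}^{r-1}|D_m|=O(n^{-3/2})$. In $T_n$, $D_0$, $D_1$ and $\hat b_{\rm cov}$ we may restrict the posterior to $V$, with error $O(e^{-c_0n})$.

The derivative of $h(y;y_i)$ in the weight of $y_j$ is

$$\kappa_{ij}=\operatorname{cov}_{\theta\mid y}\big(S(f_\theta,y_i),\ell_\theta(y_j)\big).$$

By (11), second derivatives are $O(n^{-3/2})$. Therefore

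$$T_n-D_0=\frac1n\sum_i\kappa_{ii}+O(n^{-3/2}),\qquad D_1=\frac1{n(n-1)}\sum_{i\ne j}\kappa_{ij}+O(n^{-3/2}).$$

By (8), the posterior moments of $\sqrt n\,|\theta-\theta^*|$ up to order four are bounded. So $S(f_\theta,y_i)$ has posterior standard deviation $O(n^{-1/2})$, while

$$\sum_{j\ne i}\ell_\theta(y_j)=n\Phi(\theta)-\log\pi(\theta)-\ell_\theta(y_i)$$

has posterior standard deviation $O(1)$. It follows that $\sum_{j\ne i}\kappa_{ij}=O(n^{-1/2})$ for each $i$, and hence that $D_1=O(n^{-3/2})$.

We conclude that $|T_n-\tilde G-\hat b_{\rm cov}|\le Cn^{-3/2}$ on good samples. On all other samples it is at most $C2^r$, and by (10) these make an exponentially small contribution to its mean square. Combining this with (14) proves the theorem. ■
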